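# A short proof of strong separability for random projection community detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi, Zhu and Wang (2024) cluster a network by applying $k$-means to a Gaussian projection of its adjacency matrix. Their main theorem is meant to guarantee that, under a stochastic block model, every projected node is closest to the center of its own community. We give a one-page proof of this guarantee under the same assumptions. The proof compares each center with the origin and computes no mean or variance of a distance. It also improves the exponent from $\min\{n\theta_n,d\theta_n^2\}$ to $\min\{n\theta_n,d\theta_n\}$, where $n$ is the average community size, $\theta_n$ the edge density and $d$ the projection dimension. The theorem as printed also compares distances belonging to different nodes, and in that form it is false. We determine exactly when the printed inequality holds and prove it in all those cases.

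**Keywords and phrases:** Community detection, Random projection, Sign flipping probability, Stochastic block model.

## 1. INTRODUCTION

Community detection divides the nodes of a network into densely connected groups. Its standard testing ground is the stochastic block model (SBM) of [4], surveyed in [1]. For a large network it is natural to compress the adjacency matrix first. For example, [10] analyzed randomized spectral clustering, and [2] studied spectral recovery from the product of a design matrix and the adjacency matrix. Qi, Zhu and Wang [7] omit the spectral step and apply $k$-means directly to a Gaussian projection of the rows.

The main result of [7], its Theorem 2.1, concerns the distances between the projected nodes and the community centers. Its proof computes their means and variances, using fourth-moment expansions in two cases, and then applies Bernstein's inequality to both the graph and the projection. We know of no other proof, and of no published correction.

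A correction is needed. The aim stated in [7] is that each node be closer to its own center than to any other. The event in the printed theorem asks for more: every distance from a node to its own center must be smaller than every distance from *any* node to a wrong center. There are models satisfying the assumptions in which this event has probability tending to zero. The literal statement therefore cannot be proved.

We prove two results in its place. The first holds under exactly the assumptions of [7]. Once each node's squared norm is subtracted from its squared distances, the uniform separation is true, with a better exponent. This implies the nearest-center property. The second result is a necessary and sufficient condition for the inequality as printed.

The simplification comes from using the origin as a reference point. We show that a node's own center is closer to it than the origin is, and that all other centers are farther. Each comparison is the sign of one inner product. Before projection, the sign is found by counting walks of length two. The projection then preserves it with high probability.

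Both tools are familiar. Counting the edges from a node into each community is a standard step in exact recovery; see [1] and the analysis of Lloyd's algorithm in [6]. The probability that a Gaussian projection changes the sign of an inner product was found by [3], and related exponential bounds appear in [5]. Later, [8] derived it by a rotation argument and applied it to rankings of projected adjacency rows. Proposition 2.2 below is this known fact, proved by that rotation. Our contribution is the reduction to these tools, the improved exponent and the correction.

Section 2 states the results, Section 3 gives two counterexamples to the printed theorem, and Section 4 concludes. The proofs are in the Appendix, where A.1–A.3 form the entire proof of the main theorem.

## 2. METHODOLOGY

### 2.1 The random projection method

Let $A=(a_{ij})\in\{0,1\}^{N\times N}$ be an adjacency matrix with rows $A_i^\top$ and degrees $d_i=\sum_t a_{it}=\|A_i\|^2$. The nodes are partitioned into $K\ge2$ communities $V_1,\dots,V_K$ of sizes $N_1,\dots,N_K$. Write $C_i$ for the community of node $i$, and let $G_{ik}=I\{C_i=k\}$.

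Let $X\in\mathbb R^{N\times d}$ have independent $N(0,1)$ entries and be independent of $A$. The method of [7] applies $k$-means to the vectors $Z_i=X^\top A_i$. Define
$$
\bar A_k=N_k^{-1}\sum_{j\in V_k}A_j,\qquad \widehat\alpha_k=X^\top\bar A_k,\qquad \delta_{i,k}=\|Z_i-\widehat\alpha_k\|^2 .
$$
Thus $\widehat\alpha_k$ is the center of the $k$-th projected community. The nearest-center property is
$$
\delta_{i,C_i}<\delta_{i,k}\quad\text{for all } i \text{ and all } k\ne C_i. \tag{1}
$$

### 2.2 Strong separability for SBM

In the SBM, $a_{ij}$ is Bernoulli with mean $b_{C_iC_j}$, where $B=(b_{kl})$ is symmetric. Either all entries of $A$ are independent, or $A$ is symmetric with independent entries on and above the diagonal. In both versions the diagonal may instead be set to zero. We use the two conditions of [7].

**(A1) (Community Size)** With $n=N/K$, we have $N_k\asymp n$.

**(A2) (Connecting Probability)** We have $b_{kk}\asymp\theta_n$ and $\sum_{l\ne k}b_{kl}=o(b_{kk})$, where $n\theta_n/\log N\to\infty$.

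Here $\asymp$ means that the ratio lies between two positive constants. Asymptotic relations are as $n\to\infty$ and are uniform in $k$. The number $K$ may grow. After rescaling by a constant we may assume $\theta_n\le1$. Constants never depend on $n$ or $d$, and $n$ is always taken sufficiently large. Put
$$
\mu_k=N_kb_{kk}\asymp n\theta_n,\qquad s_k=N_kb_{kk}^2\asymp n\theta_n^2 .
$$
The first proposition describes the rows before projection.

**Proposition 2.1.** *Assume (A1) and (A2). There is a constant $L\ge1$, and for each fixed $\epsilon\in(0,1)$ a constant $c>0$, such that with probability at least $1-e^{-cn\theta_n}$,*
$$
d_i\le L\mu_k,\qquad |A_i^\top\bar A_k-G_{ik}s_k|\le\epsilon s_k,\qquad \big|\|\bar A_k\|^2-s_k\big|\le\epsilon s_k \quad\text{for all } i,k. \tag{2}
$$

Expanding the square, (2) gives
$$
\big|\,\|A_i-\bar A_k\|^2-d_i-(1-2G_{ik})s_k\,\big|\le3\epsilon s_k. \tag{3}
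$$
The degree $d_i$ is the squared distance from $A_i$ to the origin. After it is subtracted, about $-s_k$ remains if $i\in V_k$, and about $+s_k$ otherwise. The projection therefore only has to preserve a sign.

**Proposition 2.2** (see [3, 5, 8]). *Let $u,v\in\mathbb R^N$ be fixed vectors with $u^\top v\neq0$, and let $\rho=u^\top v/(\|u\|\|v\|)$. Then $(X^\top u)^\top(X^\top v)$ has the same sign as $u^\top v$ with probability at least $1-e^{-d\rho^2/2}$.*

In our application $\rho^2$ is at least a constant multiple of $\theta_n$. This gives the main theorem.

**Theorem 2.1. (Strong Separability)** *Assume (A1) and (A2), and let*
$$
\mathcal E^*=\Big\{\max_{i,k:\,C_i=k}\big(\delta_{i,k}-\|Z_i\|^2\big)<0<\min_{i,k:\,C_i\ne k}\big(\delta_{i,k}-\|Z_i\|^2\big)\Big\}.
$$
*There is a constant $C>0$ such that, for every $d\ge1$,*
$$
P(\mathcal E^*)\ge1-2\exp\big(-C\min\{n\theta_n,d\theta_n\}+\log K+\log N\big).
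$$
*In particular, (1) holds with at least this probability.*

Thus $d\gg\log N/\theta_n$ suffices, whereas the bound in [7] requires $d\gg\log N/\theta_n^2$. Since $\log N/\theta_n=o(n)$, a dimension $d=o(n)$ is enough throughout the range allowed by (A2).

### 2.3 Comparison across nodes

The printed theorem of [7] concerns the event
$$
\mathcal E=\Big\{\max_{i,k:\,C_i=k}\delta_{i,k}<\min_{i,k:\,C_i\ne k}\delta_{i,k}\Big\}.
$$
It asserts that (A1) and (A2) imply
$$
P(\mathcal E)\ge1-2\exp\big(-C\min\{n\theta_n,d\theta_n^2\}+\log K+\log N\big). \tag{4}
$$
Now the degrees in (3) do not cancel. Let $\lambda_k=\sum_lN_lb_{kl}$, which is the expected degree in $V_k$ up to the diagonal term. The relevant gap is
$$
\Gamma_n=\min_{r\ne l}(\lambda_r+s_l)-\max_k(\lambda_k-s_k).
$$
Taking $r=k=1$ and $l=2$ shows that $\Gamma_n\le s_1+s_2=O(n\theta_n^2)$.

**Theorem 2.2. (Separability Across Nodes)** *Assume (A1) and (A2).*

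*(i) If $\Gamma_n\ge\gamma n\theta_n^2$ for a constant $\gamma>0$, then for some $C>0$ and every $d\geq 1$,*
$$
P(\mathcal E)\ge1-2\exp\big(-C\min\{n\theta_n^3,d\theta_n^2\}+\log K+\log N\big).
$$

*(ii) There is a constant $C>0$ for which (4) holds for all large $n$ and all $d$ if and only if $\liminf\Gamma_n/n>0$.*

For instance, (4) is true when the communities have equal sizes and the $b_{kk}$ equal a common positive constant. It is false whenever $\theta_n\to0$.

Two steps in [7] account for the discrepancy. Equation (6) there relies on a gap between two expectations for the same node, although $\mathcal E$ compares different nodes. Equation (10) there is derived conditionally on $A$ but centered at the unconditional mean, which omits the fluctuation of the degree.

## 3. NUMERICAL EXAMPLES

In both examples $K=2$, $N_1=N_2=n$ and $b_{12}=0$. Both satisfy (A1) and (A2).

### 3.1 Effect of unequal densities

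Take $b_{11}=0.3$, $b_{22}=0.1$, $\theta_n=1$ and $d=n$. Fix $i\in V_1$ and $j\in V_2$. Given $A$, each $\delta_{h,k}$ is distributed as $\|A_h-\bar A_k\|^2\chi^2_d$. By (3) and the law of large numbers, in probability,
$$
\frac{\delta_{i,1}}{dn}\to0.3-0.09=0.21,\qquad \frac{\delta_{j,1}}{dn}\to0.1+0.09=0.19 .
$$
Hence $P(\mathcal E)\to0$, while the right side of (4) tends to one.

### 3.2 Effect of sparsity

Take $b_{11}=b_{22}=\theta_n=n^{-1/2}$, so that $s_1=s_2=1$. By (3), with probability tending to one, every $\|A_i-\bar A_k\|^2$ is within $2$ of $d_i$. For two fixed nodes of $V_1$, the central limit theorem shows that their degrees differ by more than $4$ with probability tending to one. The row of larger degree is then farther from $\bar A_1$ than the other row is from $\bar A_2$.

The projection keeps this order with probability at least $1/2$, by (6) below. Hence $P(\mathcal E)\le1/2+o(1)$ however large $d$ is. In contrast, $P(\mathcal E^*)\to1$ once $d\gg\sqrt n\log n$.

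## 4. CONCLUSIONS

The nearest-center property of the random projection method follows from a count of two-step walks and a Gaussian sign estimate. Comparing with the origin removes the degree from the problem. This shortens the proof and saves a factor of $1/\theta_n$ in the projection dimension.

Like the theorem of [7], these results concern the centers of the true communities. They show that the true partition is a fixed point of Lloyd's $k$-means iteration. Convergence to that partition from a given initialization is a separate question, which we have not addressed.

## APPENDIX A. PROOFS

We use Bernstein's inequality in the following form [9, Chapter 2]. If $S$ is a sum of independent Bernoulli variables and $x>0$, then
$$
P(|S-ES|>x)\le2\exp\{-x^2/(2ES+x)\}.
$$

### A.1 Proof of Proposition 2.1

Since $Ed_i=O(n\theta_n)$, we can choose $L\ge1$ with $Ed_i\le L\mu_k/2$ for all $i,k$. Put $\eta=\epsilon/(L+1)$ and consider, for all $i,t,k$, the inequalities
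$$
d_i\le L\mu_k,\qquad\Big|\sum_{j\in V_k}a_{jt}-G_{tk}\mu_k\Big|\le\eta\mu_k,\qquad\Big|\sum_{j\in V_k}a_{ij}-G_{ik}\mu_k\Big|\le\eta\mu_k. \tag{5}
$$
Each concerns a sum of independent Bernoulli variables with mean $O(n\theta_n)$. By (A2), the last two sums have means $\{G_{tk}+o(1)\}\mu_k$ and $\{G_{ik}+o(1)\}\mu_k$. A violation therefore requires a deviation of at least $\eta\mu_k/2$ from the mean. By Bernstein's inequality this has probability at most $2e^{-2cn\theta_n}$ for some $c>0$. There are $3KN\le 3N^2$ inequalities and $n\theta_n\gg\log N$, so all hold with probability at least $1-e^{-cn\theta_n}$.

Now write
$$
N_kA_i^\top\bar A_k-G_{ik}\mu_k^2=\sum_ta_{it}\Big(\sum_{j\in V_k}a_{jt}-G_{tk}\mu_k\Big)+\mu_k\Big(\sum_{t\in V_k}a_{it}-G_{ik}\mu_k\Big).
$$
Under (5), the absolute value of the right side is at most $\eta\mu_kd_i+\eta\mu_k^2\le\epsilon\mu_k^2$. Dividing by $N_k$ gives the second bound in (2), because $s_k=\mu_k^2/N_k$. Averaging that bound over $i\in V_k$ gives the third. ∎

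### A.2 Proof of Proposition 2.2

By rescaling, and replacing $v$ by $-v$ if necessary, assume $\|u\|=\|v\|=1$ and $\rho>0$. The case $\rho=1$ is trivial. Otherwise
$$
X^\top u=g,\qquad X^\top v=\rho g+\sqrt{1-\rho^2}\,h,
$$
where $g$ and $h$ are independent $N(0,I_d)$ vectors. Put $\tau=\rho^2/(1-\rho^2)$. The inner product is nonpositive exactly when $g^\top h/\|g\|\le-\sqrt\tau\|g\|$. Given $g$, the left side is standard normal. The probability is therefore at most
$$
Ee^{-\tau\|g\|^2/2}=(1+\tau)^{-d/2}=(1-\rho^2)^{d/2}\le e^{-d\rho^2/2}.\qquad∎
$$

### A.3 Proof of Theorem 2.1

Condition on a matrix $A$ satisfying (2) with $\epsilon=1/4$. Fix $i,k$ and put $u=\bar A_k$ and $v=\bar A_k-2A_i$. Then
$$
\delta_{i,k}-\|Z_i\|^2=(X^\top u)^\top(X^\top v).
$$
By (2), $u^\top v\le-s_k/4$ if $C_i=k$, and $u^\top v\ge s_k/4$ otherwise. So $\mathcal E^*$ holds if the projection preserves these $KN$ signs.

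We have $\|u\|^2\le2s_k$. Since $A_i^\top\bar A_k\ge0$ and $s_k\le\mu_k$, we also have $\|v\|^2\le2s_k+4d_i\le6L\mu_k$. Hence
$$
\rho^2\ge\frac{(s_k/4)^2}{2s_k\cdot6L\mu_k}=\frac{b_{kk}}{192L}\ge 2c'\theta_n
$$
for a constant $c'>0$. With $C=\min\{c,c'\}$, the two propositions and a union bound give
$$
1-P(\mathcal E^*)\le e^{-cn\theta_n}+KNe^{-c'd\theta_n}\le2KNe^{-C\min\{n\theta_n,d\theta_n\}}.\qquad∎
$$

### A.4 Proof of Theorem 2.2

**1. Proof of (i).** Here $\Gamma_n\asymp n\theta_n^2$. Consider the approximations
$$
\delta_{i,k}/d\;\approx\;\|A_i-\bar A_k\|^2\;\approx\;d_i+(1-2G_{ik})s_k\;\approx\;\lambda_{C_i}+(1-2G_{ik})s_k .
$$
If each has error at most $\Gamma_n/8$ for all $i,k$, then $\mathcal E$ holds by the definition of $\Gamma_n$. We bound the three errors, with $c>0$ a sufficiently small constant.

- By (3), the middle error is small enough on the event (2) with a small fixed $\epsilon$.
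- For the last error, $|Ed_i-\lambda_{C_i}|=O(\theta_n)=o(\Gamma_n)$. Bernstein's inequality gives failure probability at most $2e^{-cn\theta_n^3}$ for each $i$.
- For the first error, condition on $A$ satisfying (2). Then $\delta_{i,k}$ is distributed as $\|A_i-\bar A_k\|^2\chi_d^2$, with $\|A_i-\bar A_k\|^2=O(n\theta_n)$. We use the bound $P(|\chi^2_d/d-1|\ge x)\le2e^{-dx^2/8}$ for $0<x<1$ [9, Chapter 2]. Taking $x$ to be a small multiple of $\theta_n$ gives failure probability at most $2e^{-cd\theta_n^2}$ for each $i,k$.

With $m=\min\{n\theta_n^3,d\theta_n^2\}$, we obtain $P(\mathcal E^c)\le(1+2N+2KN)e^{-cm}\le4KNe^{-cm}$. A probability is at most its square root, so $P(\mathcal E^c)\le2KNe^{-cm/2}$.

**2. Sufficiency in (ii).** Suppose $\liminf\Gamma_n/n>0$. Then (i) applies. Moreover $\theta_n$ is bounded away from zero, because $\Gamma_n\le s_1+s_2$. Thus $n\theta_n^3\asymp n\theta_n$, and (4) follows.

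**3. Necessity in (ii).** We first record a symmetry. If $Y$ has independent $N(0,\Sigma)$ columns with $\Sigma$ positive definite, then
$$
w^\top\Sigma w\ge z^\top\Sigma z\quad\Longrightarrow\quad P(\|Y^\top w\|\ge\|Y^\top z\|)\ge1/2. \tag{6}
$$
This is trivial for $z=0$. Otherwise it holds because $Y^\top w$ and $Y^\top z$ are exchangeable after each is scaled to have coordinates of variance one.

Suppose $\liminf\Gamma_n/n\le0$. Pass to a subsequence on which $\limsup\Gamma_n/n\le0$ and $\theta_n$ converges, and take $d=\lceil n/\theta_n\rceil$. Then (4) would give $P(\mathcal E^c)\le e^{-Cn\theta_n/2}$ for large $n$. To contradict this, we find a constant $M$ such that, for every sufficiently small fixed $\eta>0$ and all large $n$,
$$
P(\mathcal E^c)\ge\tfrac14e^{-M\eta n\theta_n}. \tag{7}
$$

*Case 1: $\theta_n\to0$.* Fix distinct $i,j\in V_1$ and a set $T\subset V_1\setminus\{i,j\}$ of size $\lfloor\eta N_1\rfloor$. Let $H$ be the event that $a_{jt}=0$ for all $t\in T$. Then $P(H)=(1-b_{11})^{|T|}\ge e^{-2\eta\mu_1}$.

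Given $H$, the difference $d_i-d_j$ has mean $|T|b_{11}\sim\eta\mu_1$ and variance $O(\mu_1)$. By Chebyshev's inequality it exceeds $\eta\mu_1/2$ with conditional probability tending to one. For small $\eta$, the event (2) with $\epsilon=1/4$ fails with probability $o(P(H))$. Hence, by (3), with probability at least $P(H)/2$,
$$
\|A_i-\bar A_1\|^2-\|A_j-\bar A_2\|^2\ge\eta\mu_1/2-2(s_1+s_2)>0 .
$$
For such $A$, (6) with $\Sigma=I_N$ gives $\delta_{i,1}\ge\delta_{j,2}$ with conditional probability at least $1/2$. This proves (7).

*Case 2: $\theta_n$ has a positive limit.* Choose $k$ and $r\ne l$ attaining the extrema in $\Gamma_n$, and nodes $i\in V_k$ and $j\in V_r$. Put $w=A_i-\bar A_k$ and $z=A_j-\bar A_l$. Proposition 2.1 holds for every $\epsilon$, and $d_i$ and $d_j$ are within $o_P(n)$ of $\lambda_k$ and $\lambda_r$. Therefore
$$
\|z\|^2-\|w\|^2=\Gamma_n+o_P(n),\qquad \|\bar A_l\|^2=s_l+o_P(n),
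$$
$$
z^\top\bar A_l=-s_l+o_P(n),\qquad w^\top\bar A_l=o_P(n).
$$
The last relation holds because, under (2), the numbers $A_t^\top\bar A_l$ for $t\in V_k$ differ by at most $2\epsilon s_l$.

Let $\Sigma=I_N-\eta\bar A_l\bar A_l^\top/\|\bar A_l\|^2$ with $\eta\le1/2$. Since $s_l\asymp n$,
$$
w^\top\Sigma w-z^\top\Sigma z=-\Gamma_n+\eta s_l+o_P(n),
$$
which is positive with probability tending to one. The $N(0,I_N)$ density is everywhere at least $(1-\eta)^{1/2}$ times the $N(0,\Sigma)$ density. For such $A$, applying this to the $d$ columns of $X$ and using (6) gives
$$
P(\delta_{i,k}\ge\delta_{j,l}\mid A)\ge\tfrac12(1-\eta)^{d/2}\ge\tfrac12e^{-\eta d}.
$$
In this case $d=O(n\theta_n)$, so (7) follows. ∎
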